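\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sign}

\title{The Exact Minimax Power of Two-Sample Tests\\ for Weighted Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations of weighted networks are often compared through their mean weights, or after thresholding the weights. We determine the best power that any test can guarantee when the edges are independent and each has its own unknown, arbitrary weight distribution. Populations are separated by the largest Frobenius distance that edgewise thresholding can reveal. For graphs on $n\to\infty$ nodes we find the asymptotic minimax power function, with exact constants, for every sample size $m\ge2$, fixed or growing at any rate. It is attained by distribution-free rank tests. With two graphs per population and root-mean-square separation $d$, the power is $\Phi(nd^3/2-q_\alpha)+o(1)$. A test can match the rate of an oracle who knows the best thresholds if and only if $m$ is at least of order $\sqrt n$.
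\end{abstract}

\section{Introduction}

Many networks carry a numerical weight on each edge, such as the strength of the connection between two brain regions. A typical study records a few large networks from each of two groups and asks whether the groups differ. This is the graph two-sample hypothesis testing problem.

Early tests were given in \cite{GLB17,TASLP17}. For binary graphs with independent edges, minimax rates in the Frobenius and operator norms were studied in \cite{GGCL20}, and practical tests were derived in \cite{GL18}. The rates in all finite $L_r$ norms are now known \cite{CSDB23,D26}. For weighted graphs, Yuan and Wen \cite{YW21} showed on brain data that different thresholds can lead to opposite conclusions. They proposed a test that needs no threshold. It compares mean weights, and their model assumes that the mean identifies the law of each edge. Auerbach \cite{A22} gave randomization tests for weighted networks. Tests for equality of many marginal distributions from small samples appear in \cite{CUH19}. These works leave open how well the best test can do when the weight distributions are unknown, and whether it can compete with the best thresholds.

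The closest optimality result is due to Diakonikolas, Kane and Nikishkin \cite{DKN15}. They proved that order $\max\{k^{4/5}d^{-6/5},k^{1/2}d^{-2}\}$ observations are necessary and sufficient to distinguish two univariate distributions at $\mathcal A_k$-distance $d$. Placing the laws of all edges side by side suggests the exponents found below, and those exponents should be credited to them. We also borrow their use of Ramsey's theorem to reduce general tests to rank tests, and their observation that a narrow perturbation can remain invisible until three observations fall in it. Their test uses Poisson sample sizes and the runs statistic of \cite{WW40}, and their bounds hold up to unspecified constants.

In this paper we find the minimax power itself, for every sequence of sample sizes $m\ge2$. The answer combines a cubic term, due to narrow differences between edge laws, with a quadratic term, due to smooth differences. The quadratic term is treated in the manner of the sharp Gaussian theory \cite{IS03}. The cubic term needs a new statistic, because counting runs is not optimal. The main tools are an exact finite-sample formula for the mean autocovariances of the sorted sample labels, and an inequality between the first two of them that holds for every pair of distributions.

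Section \ref{test} sets up the problem and states the theorems. Section \ref{num} evaluates the constants. All proofs are in Section \ref{proof}.

\section{Weighted Graph Two-Sample Hypothesis Test}\label{test}

Let $e$ range over the $N=n(n-1)/2$ pairs of nodes. A weighted random graph $\mathcal G_1=(P_e)$ has independent edge weights with laws $P_e$. These are arbitrary distributions on $\mathbb R$, and an absent edge has weight zero. We observe independent samples $G_1,\dots,G_m\sim\mathcal G_1=(P_e)$ and $H_1,\dots,H_m\sim\mathcal G_2=(Q_e)$, and test
\[H_0:\mathcal G_1=\mathcal G_2,\qquad H_1:\dist(\mathcal G_1,\mathcal G_2)\ge d,\]
where
\[\dist(\mathcal G_1,\mathcal G_2)^2=\frac1N\sum_e\ \sup_{I\ \mathrm{interval}}|P_e(I)-Q_e(I)|^2 .\]
The supremum is the squared Kuiper distance between $P_e$ and $Q_e$. To interpret $\dist$, make the graphs binary by recording whether the weight of $e$ lies in an interval $I_e$. This covers thresholding the weights or their absolute values. Then $\sqrt{2N}\dist$ is the supremum, over all choices of $(I_e)$, of the Frobenius distance between the two edge-probability matrices.

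Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $q_\alpha=\Phi^{-1}(1-\alpha)$. The minimax power is
\[\beta_n(d)=\sup_\Psi\ \inf_{H_1}\E\Psi,\]
where $\Psi$ ranges over all randomized tests of level $\alpha$ on $H_0$. Throughout, $n\to\infty$, while $m=m_n\ge2$ and $d=d_n\in(0,1]$ are arbitrary sequences. We write $M=2m$.

To construct the test, sort the $M$ observed weights of an edge, breaking ties at random. Put $\eps_i=1$ if the $i$th smallest comes from the first sample, and $\eps_i=-1$ otherwise. We call $\eps$ the \emph{word} of the edge. With indices taken modulo $M$, let
\[\Lambda_j=\sum_{i=1}^M\eps_i\eps_{i+j},\qquad
\phi_i=\frac{\eps_i\eps_{i+1}+\eps_{i+1}\eps_{i+2}}2-\eps_i\eps_{i+2},\qquad
W=\sum_{i=1}^M\phi_i=\Lambda_1-\Lambda_2,\]
\[Z_t=\sum_{j=1}^{M-1}(1-t)^{j-1}\Big(\Lambda_j+\frac M{M-1}\Big),\qquad
R=\frac1M\sum_{b\in\{1,2,4,\dots\},\ b\le M}b^{1/3}Z_{b/M}.\]
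Both $W$ and $R$ have null mean zero. The null variance of $W$ is $\sigma^2=32$ for $m=2$, and $\sigma^2=2M^2(M-2)/\{(M-1)(M-3)\}$ for $m\ge3$. For $\gamma\in(0,1)$, define
\[\mathcal T_n=\frac1{\sqrt N}\sum_e\Big(\frac{W_e}\sigma+\gamma R_e\Big),\qquad c_m=\frac{(M-1)(M-2)\sigma}{48}.\]
Under $H_0$ the words are independent and uniform on the $\binom Mm$ possibilities, so the law of $\mathcal T_n$ is known. Rejecting when $\mathcal T_n$ exceeds its $(1-\alpha)$-quantile gives a test of level $\alpha$ for every $n$ and $m$.

\begin{Theorem}\label{thm1}
Fix $\gamma\in(0,1)$ and let $r_n=n^{-1/3}m^{-5/6}+n^{-1/2}m^{-1/2}$.

(a) If $d/r_n\to\infty$, the power of $\mathcal T_n$ tends to one uniformly over $H_1$.

(b) If $m=o(\sqrt n)$ and $c_m\sqrt Nd^3\to\theta\in(0,\infty)$, its power is at least $\Phi(\theta-q_\alpha)-\eta(\gamma)-o(1)$ uniformly over $H_1$. Here $\eta(\gamma)$ depends only on $\alpha$ and $\gamma$, and tends to zero with $\gamma$.
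\end{Theorem}

The minimax power involves two constants. With $s_k(\ell)=k^{-2}\sin^2(\pi k\ell)$, the first is the absolute constant
\begin{equation}\label{Gamma}
\Gamma=\max_\nu\Big\{\sum_{k\ge1}\Big(\int s_k\,d\nu\Big)^{2/3}\Big\}^{3/2},
\end{equation}
where $\nu$ ranges over probability measures on $[0,1]$.

The second is a distance in the finite-dimensional $L^2$ space of the uniform law on words. For a pair $(P,Q)$, let $\mathcal L$ be the density of its word and put $\mathbf v_{P,Q}(\eps)=\{\mathcal L(\eps)+\mathcal L(-\eps)\}/2-1$. For $s\in[0,1]$, put
\[\mathbf a(s)=\frac{M(M-1)(M-2)}{48}\sum_{i=1}^{M-2}\PP\{\Bin(M-3,s)=i-1\}\,\phi_i .\]
Let $\kappa_m$ be the distance from the origin to the convex set
\[\mathcal K_m=\operatorname{conv}\{\mathbf a(s):0\le s\le1\}+\operatorname{cone}\{\mathbf v_{P,Q}:P,Q\},\]
where the cone consists of finite nonnegative combinations. The main result follows.

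\begin{Theorem}\label{thm2}
For all sequences $m\ge2$ and $d\in(0,1]$,
\[\beta_n(d)=\Phi\{\theta_n(d)-q_\alpha\}+o(1),\qquad
\theta_n(d)^2=N\min_{0\le\delta\le d}\Big\{\kappa_m^2\delta^6+\Big(\frac{\pi^2m}{8\Gamma}\Big)^2(d-\delta)^4\Big\}.\]
Moreover,
\begin{equation}\label{kappa}
1\le\frac{\kappa_m^2}{c_m^2}\le\frac{M(4M^2-17M+16)}{4(M-2)^3}.
\end{equation}
In particular $\kappa_2=c_2=1/\sqrt2$, and $\kappa_m\sim c_m\sim m^{5/2}/6$ as $m\to\infty$.
\end{Theorem}

Thus $\beta_n(d)\to\alpha$ when $d=o(r_n)$, and $\mathcal T_n$ is rate optimal for all sample sizes. When $d\asymp r_n$, the formula simplifies to
\[\theta_n(d)\sim\begin{cases}
\kappa_mnd^3/\sqrt2,& m\text{ fixed},\\
nm^{5/2}d^3/(6\sqrt2),& m\to\infty,\ m=o(\sqrt n),\\
\pi^2nmd^2/(8\sqrt2\,\Gamma),& m/\sqrt n\to\infty.
\end{cases}\]
For $m\asymp\sqrt n$ both terms contribute. As $\gamma\to0$, the test $\mathcal T_n$ attains the minimax power for $m=2$ and in the second regime. Rank tests that attain it in the other cases are constructed in the proof.

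\begin{Remark}
An oracle who is told the best intervals $I_e$ faces a binary problem, whose separation rate is $(nm)^{-1/2}$ by \cite[Theorem 4.1]{GGCL20}. Not knowing the thresholds therefore costs a factor of order $1+(n/m^2)^{1/6}$. This factor is bounded exactly when $m$ is at least of order $\sqrt n$.
\end{Remark}

\begin{Remark}
Theorem \ref{thm2} also holds within the model of \cite{YW21} when the edge families are unknown. Our impossibility proof uses only finitely supported laws on $[0,1)$. An arbitrarily small atom at $1$ makes the two means of an edge different, and the mixtures of two such laws form a family parametrized by its mean.
\end{Remark}

\begin{Remark}
The condition $m\ge2$ is necessary. If all $P_e$ and $Q_e$ are point masses at independent uniform locations, then $\dist=1$, while one graph from each population has exactly a null distribution.
\end{Remark}

\section{Numerical Values}\label{num}

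For $m=2$, $W=-8$ if the two samples alternate on the edge, and $W=4$ otherwise. So the leading part of $\mathcal T_n$ checks whether significantly fewer than one third of the edges alternate.

For fixed $m$ and $\gamma\to0$, the separation that Theorem \ref{thm1} requires for a given power is $(\kappa_m/c_m)^{1/3}$ times the minimax separation. The right side of (\ref{kappa}) equals $1+\frac7{4y}-y^{-2}-y^{-3}$ with $y=M-2$, and is largest at $m=3$. The explicit test is therefore within $5.3\%$ of optimal for every fixed $m$.

\begin{center}
\begin{tabular}{|l|cccc|}
\hline
$m$ & 2&3&4&14\\ \hline
$c_m$ & 0.707&1.826&4.099&113.7\\
upper bound on $\kappa_m$ & 0.707&2.129&4.600&117.3\\
upper bound on $(\kappa_m/c_m)^{1/3}$ &1&1.053&1.039&1.011\\ \hline
\end{tabular}
\end{center}

These are rounded values of the formulas, not simulation results. Taking $\nu$ uniform in (\ref{Gamma}), and using $s_k\le k^{-2}$, gives $\frac12\zeta(4/3)^{3/2}\le\Gamma\le\zeta(4/3)^{3/2}$. We have no closed form for $\Gamma$, or for $\kappa_m$ when $m\ge3$.

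\section{Proof of Main Results}\label{proof}

The letters $C,c$ denote positive absolute constants unless stated otherwise. We use two standard facts about a function $S$ of $r$ independent points \cite{BLM13}. The Efron--Stein inequality gives $\Var S\le\sum_i\E(S-S^{(i)})^2$ whenever $S^{(i)}$ does not depend on the $i$th point. McDiarmid's inequality gives $\|S-\E S\|_p\le C_pb\sqrt r$ if moving one point changes $S$ by at most $b$.

\subsection{Moments on one edge}

Given $(P,Q)$, apply the randomized probability integral transform of $(P+Q)/2$. This preserves the law of the word and turns $P,Q$ into densities $1+f,1-f$ on $[0,1]$, with $|f|\le1$ and $\int f=0$. We write $\E_f$ for expectation, so that $\E_0$ refers to the null. Let
\[g(s)=\int_0^sf,\qquad V=V(f)=2\osc g=2(\max g-\min g)\le1.\]
Then $|P(I)-Q(I)|\le V$ for every interval $I$. Extend $f,g$ periodically, with Fourier coefficients $\hat f_k,\hat g_k$. Put $D=g(s+\ell)-g(s)$, and let $\langle\cdot\rangle$ denote integration over $(s,\ell)\in[0,1]^2$. We have $|D|\le\min(\ell,1-\ell,V)$ and
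\begin{equation}\label{pars}
\frac12\int_0^1D^2ds=\sum_k|\hat g_k|^2(1-\cos2\pi k\ell).
\end{equation}

Under the null, products of two and of four distinct labels have means $\mu_2=-1/(M-1)$ and $\mu_4=3/\{(M-1)(M-3)\}$. For a symmetric array $(b_{ij})$ with zero diagonal and zero row sums, this gives
\begin{equation}\label{cov}
\E_0\Big[\eps_i\eps_j\sum_{k<l}b_{kl}\eps_k\eps_l\Big]=(1-2\mu_2+\mu_4)b_{ij}=\frac{M(M-2)}{(M-1)(M-3)}b_{ij}.
\end{equation}
The array of $W$ has zero row sums, and the stated $\sigma^2$ follows. Note that $\sigma^2\asymp M$ and $c_m\asymp M^{5/2}$.

\begin{Lemma}\label{identity}
For every complex $t$,
\[\E_fZ_t=M^2(M-2)^2t^2\Big\langle\int_0^{|D|}(|D|-\xi)\{(1-t\ell)^2-t^2\xi^2\}^{m-2}d\xi\Big\rangle.\]
\end{Lemma}

\begin{proof}
Both sides are polynomials in $t$, so assume $0<t\le1$. Let $\tilde Z_t=\sum_{j=1}^{M-1}(1-t)^{j-1}\Lambda_j$. This is a sum over ordered pairs of sample points. Each pair contributes the product of its labels, times a factor $1-t$ for every point strictly inside the arc from the first to the second.

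Put $r=1-t\ell$, $y=tD$, $A=r-y$, $B=r+y$ and $U=A^mB^m$. For the arc $(s,s+\ell)$, the expected factor is $A$ for a point of the first sample and $B$ for a point of the second. With $f_0=f(s)$ and $f_1=f(s+\ell)$, it follows that
\[\E_f\tilde Z_t=\Big\langle\prod_{i=0}^1\{(1+f_i)\partial_A-(1-f_i)\partial_B\}U\Big\rangle
=\langle f_0f_1U_{rr}-(f_0+f_1)U_{ry}+U_{yy}\rangle.\]

For a polynomial $F(r,y)$, let $\mathcal JF=\int_0^yF(r,\xi)d\xi$. It vanishes at $\ell=0$ and $\ell=1$, where $y=0$. For fixed $s$ its derivative in $\ell$ is $t(f_1F-\mathcal JF_r)$, so $\int f_1F\,d\ell=\int\mathcal JF_r\,d\ell$. Fixing $s+\ell$ instead gives the same statement for $f_0$. Hence
\[\langle f_0F\rangle=\langle f_1F\rangle=\langle\mathcal JF_r\rangle,\qquad
\langle f_0f_1F\rangle=\langle f_0\mathcal JF_r\rangle=\langle\mathcal J^2F_{rr}\rangle.\]
Since $U$ is even in $y$, we have $U_{rry}=\mathcal JU_{rryy}$ and $U_{yy}=U_{yy}(r,0)+\mathcal J^2U_{yyyy}$. Therefore
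\[\E_f\tilde Z_t=\langle U_{yy}(r,0)\rangle+\langle\mathcal J^2(\partial_r^2-\partial_y^2)^2U\rangle.\]
The first term is $\E_0\tilde Z_t$. In the second, $(\partial_r^2-\partial_y^2)^2U=16\partial_A^2\partial_B^2U=M^2(M-2)^2(r^2-y^2)^{m-2}$. Writing out $\mathcal J^2$ completes the proof.
\end{proof}

\begin{Lemma}\label{Rlem}
Let $\mathcal E(g)=\sum_k\min(|k|,M)^{4/3}|\hat g_k|^2$. Then
\[\E_fR\ge cM\mathcal E(g),\qquad\Var_fR\le C(1+\E_fR).\]
\end{Lemma}

\begin{proof}
Take $t=b/M$ with $1\le b\le M$. The integrand in Lemma \ref{identity} is nonnegative. For $\ell\le1/(2b)$, its last factor is at least $(1-1/M)^{m-2}\ge1/2$. Also $\int_0^{1/(2b)}(1-\cos2\pi k\ell)d\ell\ge1/(4b)$ for $|k|\ge b$. By (\ref{pars}),
\[\E_fZ_{b/M}\ge\frac{(M-2)^2b}8\sum_{|k|\ge b}|\hat g_k|^2.\]
Summing over dyadic $b$ proves the first bound.

For the second, let $\rho=1-t$ and $S^\pm_{i,J}=\sum_{j=1}^J\rho^{j-1}\eps_{i\pm j}$. Deleting the point of rank $i$ reduces the sum over pairs that defines $\tilde Z_t$ by
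\begin{equation}\label{del}
\eps_i(S^+_{i,M-1}+S^-_{i,M-1})-t\sum_{j=1}^{M-2}\rho^{j-1}\eps_{i-j}S^+_{i,M-1-j}.
\end{equation}
Let $\omega=e^{2\pi\mathrm i/M}$, $\hat\eps_k=\sum_j\eps_j\omega^{jk}$ and $\Xi=M^{-1}\sum_{k=0}^{M-1}|\hat\eps_k|^2|1-\rho\omega^k|^{-2}$. Parseval's identity gives $\sum_i(S^\pm_{i,J})^2\le4\Xi$ for all $J$. So the squares of (\ref{del}) sum to at most $36\Xi$. Moreover,
\[M+\rho\tilde Z_t=\frac{1-\rho^M}M\sum_k|\hat\eps_k|^2\operatorname{Re}\frac1{1-\rho\omega^k}\ge\frac{t\,\Xi}2 .\]
By Efron--Stein, $\Var_fZ_t\le72(M+\E_fZ_t)/t$. Thus the term of $R$ with index $b$ has variance at most $72b^{-1/3}(1+\E_fR)$. Now sum the standard deviations.
\end{proof}

\begin{Lemma}\label{Wlem}
For all $f$ and $m\ge2$, $\E_fW\ge0$. Moreover, for $B\ge1$,
\[\E_fW/\sigma\ge48c_m(1-C/B)\sum_{|k|>BM}|\hat g_k|^2-CV^{5/6}\E_fR.\]
\end{Lemma}

\begin{proof}
Since $W=\partial_t(tZ_t)|_{t=1}$, Lemma \ref{identity} gives
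\begin{equation}\label{EW}
\E_fW=M^2(M-2)^2\Big\langle\int_0^{|D|}(|D|-\xi)h(\ell,\xi)d\xi\Big\rangle,
\end{equation}
where $h=(3+\ell\partial_\ell+\xi\partial_\xi)\{(1-\ell)^2-\xi^2\}^{m-2}$. For $m=2$, $h=3$ and positivity is clear. For $m\ge3$ the function $h$ changes sign, and we argue as follows.

The function $\Delta(\ell,\xi)=\int_0^1|g(s+\ell)-g(s)-\xi|ds$ is subadditive on $\mathbb R^2$. Because $|D-\xi|+|D+\xi|-2|\xi|=2(|D|-|\xi|)_+$, the bracket in (\ref{EW}) equals
\[\frac12\iint_{|\xi|\le\min(\ell,1-\ell)}(\Delta-|\xi|)h\,d\xi\,d\ell
=\frac12\int_{-1}^1\int_0^\infty\ell\{3k_a(\ell)+\ell k_a'(\ell)\}F_a(\ell)\,d\ell\,da.\]
Here we substituted $\xi=a\ell$ and put
\[F_a(\ell)=\Delta(\ell,a\ell)-|a|\ell,\qquad k_a(\ell)=\{(1-(1+a)\ell)_+(1-(1-a)\ell)_+\}^{m-2}.\]
The function $F_a$ is continuous and subadditive on $[0,\infty)$. The function $k_a$ is convex, being a product of nonnegative nonincreasing convex functions, and has compact support. It is therefore a positive mixture of the functions $(b-\ell)_+$, $b>0$. By scaling, it suffices to treat $k_a=(1-\ell)_+$ with an arbitrary continuous subadditive $F$. In that case,
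\[\int_0^1\ell(3-4\ell)F(\ell)d\ell=6\iint_{p,q\ge0,\ p+q\le1}pq(p+q)^2\{F(p)+F(q)-F(p+q)\}\,dp\,dq\ge0.\]
The equality holds because the coefficient of $F(\ell)$ on the right is $12\ell\int_\ell^1(r-\ell)r^2dr-\ell^5=3\ell-4\ell^2$. This proves $\E_fW\ge0$.

Next, replacing $h(\ell,\xi)$ by $h(\ell,0)$ in (\ref{EW}) gives $\sum_k\lambda_k|\hat g_k|^2$, where
\[\lambda_k=M^2(M-2)^2\int_0^1h(\ell,0)(1-\cos2\pi k\ell)d\ell.\]
For $m\ge3$ and $r=1-\ell$, we have $h=(r^2-\xi^2)^{m-3}\{r(3-(M-1)\ell)-(M-1)\xi^2\}$. Hence, for all $m\ge2$ and $|\xi|\le r$,
\[|h(\ell,\xi)-h(\ell,0)|\le CM\xi^2e^{-M\ell/4},\qquad|\partial_\ell h(\ell,0)|\le CMe^{-M\ell/4}.\]
The error of the replacement is thus at most $CM^5\langle e^{-M\ell/4}D^4\rangle$, which is of fourth order in $g$. Applying $\E_fW\ge0$ to small multiples of $\cos2\pi ks$ shows that $\lambda_k\ge0$.

The integral $\int_0^1h(\ell,0)d\ell$ is $3$ for $m=2$ and $2/(M-3)$ otherwise. In both cases, multiplying it by $M^2(M-2)^2$ gives $48c_m\sigma$. Integration by parts then yields $\lambda_k\ge48c_m\sigma(1-CM/|k|)$.

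Finally, $D^2\le V^{5/6}\ell^{7/6}$, and (\ref{pars}) gives $\int D^2ds\le C(\ell+1/M)^{4/3}\mathcal E(g)$. So the error is at most $CV^{5/6}M^{3/2}\mathcal E(g)\le CV^{5/6}\sigma\E_fR$.
\end{proof}

We couple the alternative and the null by applying the quantile functions of $1\pm f$ to the same $M$ uniform points. Each point moves by at most $V/2$. Write $S^f,S^0$ for the two values of a statistic $S$. We claim that
\begin{equation}\label{Wvar}
\Var_f(W/\sigma)\le C,\qquad\E_0(W/\sigma)^4\le C,\qquad\Var\{(W^f-W^0)/\sigma\}\le CMV.
\end{equation}
Deleting a point removes three terms of $\sum\phi_i$ and creates two, so it changes $W$ by at most $10$. This gives the first two bounds. The change is the same for $W^f$ and $W^0$ if the three uniform spacings on each side of the point all exceed $V$. The expected number of points where this fails is at most $6M^2V$, so Efron--Stein gives the third bound.

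\subsection{From moments to power}

The maximum in (\ref{Gamma}) is attained, since the series converges uniformly in $\nu$. Fix a maximizer $\nu$, and put $a_k=\int s_kd\nu$ and $w_k=(a_k/\Gamma)^{1/3}$. Adding mass $\lambda$ at $\ell$ and renormalizing gives
\[\sum_k\{a_k+\lambda s_k(\ell)\}^{2/3}\le(1+\lambda)^{2/3}\sum_ka_k^{2/3}.\]
Take difference quotients as $\lambda\downarrow0$ and apply Fatou's lemma. An irrational $\ell$ shows that all $a_k$ are positive, and we obtain
\begin{equation}\label{weights}
\sum_kw_k^2=1,\qquad\sum_ks_k(\ell)/w_k\le\Gamma\quad\text{for all }\ell.
\end{equation}

Define the two scales
\[u=(c_m\sqrt N)^{-1/3}\asymp n^{-1/3}m^{-5/6},\qquad v=\Big(\frac{16\Gamma}{\pi^2M\sqrt N}\Big)^{1/2}\asymp(nm)^{-1/2}.\]
For an integer $0\le K\le M$, attach to each edge the nonnegative numbers
\[x=\sqrt N\,\E_fW/\sigma,\qquad y=\sqrt NM\sum_{k=1}^Kw_k|\hat f_k|^2,\qquad z=\sqrt N\,\E_fR.\]
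Lemma \ref{Rlem} gives $y\le C_Kz$. Let $\bar x,\bar y,\bar z$ be the averages over edges, and let $\bar d$ be the root mean square of $V$. Under $H_1$, $\bar d\ge d$.

\begin{Lemma}\label{master}
For all $B$ larger than an absolute constant,
\[\bar d\le\Big(1+\frac CB\Big)u\bar x^{1/3}+v\bar y^{1/2}+Cv\big\{(K+1)^{-1/3}+BM^{-1/3}\big\}^{1/2}\bar z^{1/2}+C_Ku\bar d^{\,5/18}(\bar x+\bar z)^{1/3}.\]
\end{Lemma}

\begin{proof}
On one edge, split $g=g_0+g_1+g_2$ into the frequencies $|k|\le K$, $K<|k|\le BM$ and $|k|>BM$. By Cauchy--Schwarz and (\ref{weights}),
\[2\osc g_0\le\frac4\pi\sup_\ell\sum_{k=1}^K|\hat f_k|s_k(\ell)^{1/2}\le vy^{1/2}.\]
By Cauchy--Schwarz and Lemma \ref{Rlem}, $\|g_1\|_\infty^2\le C\{(K+1)^{-1/3}+BM^{-1/3}\}v^2z$.

The function $p=g_1+g_2$ has mean zero. It is $L$-Lipschitz with $L=1+C_KV$, because $|\hat f_k|\le\pi|k|V$. Let $h_\pm=(\max(\pm p)-\|g_1\|_\infty)_+$. At distance $r<h_\pm/L$ from a maximizer of $\pm p$, we have $\pm g_2\ge h_\pm-Lr$. These two arcs are disjoint, so
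\begin{equation}\label{tent}
\|g_2\|_2^2\ge\frac2{3L}(h_+^3+h_-^3)\ge\frac{(h_++h_-)^3}{6L}.
\end{equation}
Consequently $V\le vy^{1/2}+4\|g_1\|_\infty+(48L\|g_2\|_2^2)^{1/3}$. By Lemma \ref{Wlem}, the last term is at most $(1+C/B)ux^{1/3}+C_KuV^{5/18}(x+z)^{1/3}$. Take root mean squares over the edges, and apply the inequalities of Minkowski and H\"older.
\end{proof}

\begin{Lemma}\label{power}
Fix $\gamma\in(0,1)$. Let $S=S'+\gamma S''$, where $S',S''$ are functions of the word with null mean zero. Put $T=N^{-1/2}\sum_eS_e$. Suppose that:
\begin{enumerate}
\item[(i)] $\E_0S'^2\to1$ and $\E_0S'^4=O(1)$;
\item[(ii)] $0\le\E_fS''\le C'\E_fS$, $\Var_fS'\le C'(1+\E_fS)$ and $\Var_fS''\le C(1+\E_fS'')$ for all $f$ and large $n$, where $C$ is absolute and $C'$ is free of $f,n$;
\item[(iii)] $\sup_{V(f)\le Ad}\Var(S'^f-S'^0)\to0$ for every fixed $A$;
\item[(iv)] along any subsequence of alternatives in $H_1$ with $\E T\to\mu<\infty$, we have $\bar d=O(d)$ and $\mu\ge\theta'$.
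\end{enumerate}
Then the test that rejects above the null $(1-\alpha)$-quantile of $T$ has power at least $\Phi(\theta'-q_\alpha)-\eta(\gamma)-o(1)$ uniformly over $H_1$, with $\eta$ as in Theorem \ref{thm1}.
\end{Lemma}

\begin{proof}
It suffices to consider subsequences with $\E T\to\mu\in[0,\infty]$. By (ii), $\Var T=O(1+\E T)$ and the critical value is bounded. If $\mu=\infty$, the power tends to one by Chebyshev's inequality.

If $\mu<\infty$, then by (iv) only $O(N/A^2)$ edges have $V>Ad$. By (ii) and (iii),
\[N^{-1}\sum_e\Var(S_e'^f-S_e'^0)\le o(1)+O(A^{-2}).\]
Since $A$ is arbitrary, (i) and Lyapunov's theorem show that $N^{-1/2}\sum_e(S'_e-\E S'_e)$ converges in law to the standard normal. The rest of $T-\E T$ has variance at most $C\gamma^2+o(1)$. So the distribution function of $T-\E T$ is uniformly within $C\gamma^{2/3}+o(1)$ of $\Phi$. The same holds under $H_0$, which locates the critical value. The claim now follows from $\mu\ge\theta'$.
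\end{proof}

\noindent\textit{Proof of Theorem \ref{thm1}:}
We have $\E\mathcal T_n=\bar x+\gamma\bar z$ and $u+v\asymp r_n$. Use Lemma \ref{master} with $K=0$. In case (a), it forces $\E\mathcal T_n\to\infty$ uniformly over $H_1$. Since $\Var\mathcal T_n\le C(1+\E\mathcal T_n)$, Chebyshev's inequality proves (a).

For (b), apply Lemma \ref{power} with $S'=W/\sigma$ and $S''=R$. Here $d\sim\theta^{1/3}u$, $v=o(u)$ and $Md\to0$. Conditions (i)--(iii) follow from Lemmas \ref{Rlem} and \ref{Wlem} and from (\ref{Wvar}). If $\bar x+\gamma\bar z$ is bounded, Lemma \ref{master} gives $\bar d=O(u)$, so $\bar d\to0$. Dividing that inequality by $u$, and letting $n\to\infty$ and then $B\to\infty$, gives $\liminf\bar x\ge\theta$. This is (iv).\qed

\subsection{Tools for the impossibility bounds}

The reduction to ranks in the next lemma follows the idea of \cite{DKN15}.

\begin{Lemma}\label{lower}
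For each $n$, draw the pairs $(P_e,Q_e)$ independently from a prior on pairs of densities on $[0,1]$ bounded by $4$. Suppose $\PP(\dist>d)\to1$. Consider an observation on one edge that determines its word. Let $\mathcal L$ be its likelihood ratio under the prior mixture against $P=Q=$ uniform. Suppose that, under this null,
\[\sqrt N(\mathcal L-1)=Y+o_{L^2}(1),\qquad\E_0Y^4=O(1),\qquad\limsup\E_0Y^2\le\theta'^2,\]
where $\theta'\ge0$. Then $\limsup\beta_n(d)\le\Phi(\theta'-q_\alpha)$.
\end{Lemma}

\begin{proof}
Let $\Psi$ have level $\alpha$ and power at least $\beta$ on $H_1$. Colour each $NM$-element subset of $\{1-1/j:j\ge1\}$ by the list of values of $\lfloor n\Psi\rfloor$ at the $(NM)!$ arrangements of its elements as data. Ramsey's theorem \cite{R30} states that a finite colouring of the subsets of a given finite size of an infinite set is constant on those within some infinite subset. Cut $N$ consecutive blocks of $L$ elements from such a subset. Replace a weight $s$ on edge $e$ by the $\lceil Ls\rceil$th element of block $e$.

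When there are no ties, $\Psi$ applied to the new data is within $1/n$ of a test $\Psi'$ that depends only on the ranks within edges, and not on $L$. As $L\to\infty$, the probability of a tie vanishes and the distance between the new populations tends to the original distance. Hence $\E_0\Psi'\le\alpha+1/n$, and $\E\Psi'\ge\beta-1/n$ whenever $\dist>d$. Averaging over permutations within each sample on each edge makes $\Psi'$ a function of the words.

The variables $N(\mathcal L-1)^2$ are uniformly integrable. Pass to a subsequence on which their mean tends to $\tau^2$, where $0\le\tau\le\theta'$. By Lindeberg's theorem and Taylor expansion, $\sum_e\log\mathcal L_e$ has a normal null limit with mean $-\tau^2/2$ and variance $\tau^2$. By the Neyman--Pearson lemma and Le Cam's third lemma \cite{vdV98}, the power of $\Psi'$ against the mixture is at most $\Phi(\tau-q_\alpha)+o(1)$.
\end{proof}

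A \emph{tent} of base $p$ is a function that rises with slope $1$ over a length $p/2$, falls with slope $-1$ over the next $p/2$, and is otherwise zero. Let $\tau$ be the derivative of the tent on $[s(1-p),s(1-p)+p]$. Consider $r$ independent points with fixed labels $\pm1$, in any proportions, and with densities $1\pm\tau$. Condition on the numbers of points inside the base and to its left. The likelihood ratio of the word is then seen to be
\begin{equation}\label{tentLR}
\sum_{k=0}^r\PP\{\Bin(r,p)=k\}\sum_{i=0}^{r-k}\PP\{\Bin(r-k,s)=i\}\,b_k(\eps_{i+1},\dots,\eps_{i+k}).
\end{equation}
Here $b_k=\binom kj$ on the block of $j$ plus signs followed by $k-j$ minus signs, and $b_k=0$ on all other blocks. Direct inspection gives
\begin{equation}\label{bk}
b_0=b_1=1,\qquad b_2(\eps)=1+\frac{\eps_1-\eps_2}2,\qquad b_3(\eps)+b_3(-\eps)=2+\phi_1.
\end{equation}

\subsection{The minimax power}

\noindent\textit{Proof of Theorem \ref{thm2}:}

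\medskip\noindent\textbf{Step 1: the bounds (\ref{kappa}).}
By cyclic symmetry $\E_0W\phi_i=\sigma^2/M$, so $\E_0[\mathbf a(s)W/\sigma]=c_m$. Since $W$ is even, $\E_0[\mathbf v_{P,Q}W]=\E_fW\ge0$. Thus $\kappa_m\ge c_m$.

Conversely, $\int_0^1\mathbf a(s)ds=M(M-1)\sum_{i\le M-2}\phi_i/48$ lies in $\mathcal K_m$. We have $\E_0(\phi_1+\phi_2)^2=\frac72-6\mu_2+\frac52\mu_4$, and so
\[\E_0\Big(\sum_{i\le M-2}\phi_i\Big)^2=\sigma^2\Big(1-\frac4M\Big)+\E_0(\phi_1+\phi_2)^2=\frac{M(4M^2-17M+16)}{2(M-1)(M-3)}.\]
For $m\ge3$ this is the upper bound in (\ref{kappa}). For $m=2$ the last display equals $8$. It gives the stronger bound $\kappa_2\le12\sqrt8/48=c_2$, which is the one used in the table.

For the power formula we argue along subsequences. The function $\beta_n$ is nondecreasing and at least $\alpha$. The function $\theta_n$ is continuous and increasing, with $\theta_n(1)\to\infty$. So we may assume that $\theta_n(d)\to\theta\in(0,\infty)$, and that either $m\to\infty$ or $m$ is fixed.

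\medskip\noindent\textbf{Step 2: an optimal test when $m\to\infty$.}
Since $\kappa_m\sim c_m$, we have $d\asymp u+v$ and may assume $u/d\to u_0$, $v/d\to v_0$. By the definition of $\theta_n$, the limit $\theta$ is the distance from the origin to the closed convex set
\[\mathcal C=\{(x,y)\in[0,\infty)^2:u_0x^{1/3}+v_0y^{1/2}\ge1\}.\]
Let $(x_0,y_0)$ be its nearest point. Then $(x_0x+y_0y)/\theta\ge\theta$ on $\mathcal C$. If $x_0>0$, then $u_0>0$, which implies $m=O(\sqrt n)$ and $Md\to0$. In all cases $\sqrt Md\to0$.

For fixed $k\ge1$, consider the centred periodogram
\[\Pi_k=\frac{|\hat\eps_k|^2}M-\frac M{M-1}=\frac{\omega^kZ_{1-\omega^k}}M.\]
We need three properties.

First, for $t=1-\omega^k$ we have $Mt\to-2\pi\mathrm ik$, and the last factor in Lemma \ref{identity} tends uniformly to $e^{2\pi\mathrm ik\ell}$. By (\ref{pars}) and Lemma \ref{Rlem}, uniformly in $f$,
\[\E_f\Pi_k=M|\hat f_k|^2+o(1)\E_fR.\]

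Second, moving one point changes $\hat\eps_k$ by at most $2+2\pi k$. By McDiarmid's inequality, all central moments of $\hat\eps_k/\sqrt M$ are bounded, so $\Var_f\Pi_k=O(1+\E_fR)$. Under the null, $\hat\eps_1/\sqrt M,\dots,\hat\eps_K/\sqrt M$ converge for fixed $K$ to independent standard complex normals, by the central limit theorem for linear rank statistics \cite[Chapter 13]{vdV98}. Hence the $\Pi_k$ are asymptotically uncorrelated with unit variance. By (\ref{cov}), they are also asymptotically uncorrelated with $W/\sigma$.

Third, under the coupling, the rank of a point changes by at most the number of other uniform points within distance $V$. So $\|\hat\eps_k^f-\hat\eps_k^0\|_4=O(MV+1)$, and $\|\Pi_k^f-\Pi_k^0\|_2\to0$ uniformly over $V\le Ad$.

Fix $\gamma$ and a large $K$. Put $\Omega_K=\sum_{k\le K}w_k^2\le1$ and
\[S'=\frac{x_0}\theta\frac W\sigma+\frac{y_0}{\theta\sqrt{\Omega_K}}\sum_{k=1}^Kw_k\Pi_k,\qquad S''=\frac W\sigma+R.\]
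For large $n$, $\sqrt N\E_fS\ge(x_0x+y_0y)/\theta+\gamma(x+z)/2$. Together with the three properties and (\ref{Wvar}), this gives (i)--(iii) of Lemma \ref{power}.

To check (iv), suppose $\E T\to\mu<\infty$. Then $\bar x,\bar y,\bar z$ are bounded, and Lemma \ref{master} gives $\bar d=O(d)$. Pass to their limits $x,y,z$. If $\mu<\theta$, then $z\le2\theta/\gamma$. Letting $n\to\infty$ and then $B\to\infty$ in Lemma \ref{master},
\[1\le u_0x^{1/3}+v_0y^{1/2}+Cv_0K^{-1/6}(\theta/\gamma)^{1/2}.\]
Choose $K$ so that the last term is at most $\gamma$. Then $(x,y)/(1-\gamma)^3\in\mathcal C$, so $\mu\ge(1-\gamma)^3\theta$. Applying Lemma \ref{power} and letting $\gamma\to0$ yields $\liminf\beta_n(d)\ge\Phi(\theta-q_\alpha)$.

\medskip\noindent\textbf{Step 3: impossibility when $m\to\infty$.}
The prior consists of a smooth perturbation and two narrow tents that add to its Kuiper distance. Fix $\epsilon>0$ and let $(x_1,y_1)=(1+\epsilon)(x_0,y_0)$. Define $\delta=ux_1^{1/3}$, and define $\lambda\ge0$ by $\sqrt NM\Gamma\lambda^2=y_1$. Then $M\delta\to0$. Fix $K$ and an even integer $J$. Implied constants in this step may depend on the fixed parameters.

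Draw independently $\ell\sim\nu$, a uniform point $s_0$ on the circle and a uniform sign $\chi$. Put
\[f(s)=2\chi\lambda\sum_{k=1}^K\frac{\sin\pi k\ell}{kw_k}\cos2\pi k(s-s_0).\]
Divide $[0,1]$ into $J$ equal cells, and let $\bar f$ be the cellwise average of $f$. Place $\chi$ times a tent of base $\delta/2$ in the odd-numbered cell nearest to $s_0+\ell/2$. Place $-\chi$ times such a tent in the even-numbered cell nearest to $s_0-\ell/2$. The positions within the cells are independent and uniform. Let $\tau$ be the derivative of the sum of the two signed tents. Give $P$ and $Q$ the densities $(1+\bar f)(1+\tau)$ and $(1-\bar f)(1-\tau)$, which are valid for large $n$.

These densities differ by $2(\bar f+\tau)$. The interval between the two peaks shows that the Kuiper distance is at least
\[\delta+\frac{4\lambda}\pi\sum_{k\le K}\frac{s_k(\ell)}{w_k}-\frac{C_K\lambda}J.\]
Since $a_k=\Gamma w_k^3$, this has mean $ux_1^{1/3}+\Omega_Kvy_1^{1/2}-C_K\lambda/J$. Choose $K$ and then $J$ so that its ratio to $d$ has limit greater than one. The Kuiper distance is always $O(d)$, so the law of large numbers gives $\PP(\dist>d)\to1$.

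As the observation in Lemma \ref{lower}, take the number of points of each sample in each cell, together with the word within each cell. Let $U_i$ be the unsorted points and $\iota_i$ their fixed labels. Then
\[\mathcal L=\E_{\rm prior}\big[\mathcal L_0(1+t_{j}^{\chi})(1+t_{j'}^{-\chi})\big],\qquad\mathcal L_0=\prod_{i=1}^M\{1+\iota_i\bar f(U_i)\},\]
where $j\ne j'$ are the two selected cells. If cell $j$ contains $r_j$ points, then $1+t_j^+$ is (\ref{tentLR}) with $r=r_j$ and $p=J\delta/2$, averaged over uniform $s$. This averaging makes $i$ uniform on $\{0,\dots,r_j-k\}$. Also $t_j^-(\eps)=t_j^+(-\eps)$. Under the null and given the counts, $\mathcal L_0$ is constant, and the $t_j^\pm$ of different cells are independent with mean zero.

We bound $t_j^\pm$ conditionally on the counts, writing $b_k-1$ in place of $b_k$. By (\ref{bk}), the term $k=2$ telescopes and is at most $Mp^2$ in absolute value. For $k\ge3$, deleting a point changes the sum of $b_k$ over blocks by at most $k2^k$. By Efron--Stein and $r/(r-k+1)\le k$, the $k$th term has standard deviation at most
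\begin{equation}\label{kth}
k^2(2Mp)^k/(k!\sqrt M).
\end{equation}
Now $Mp^2=O(N^{-1/3})$ and $(Mp)^3/\sqrt M=O(N^{-1/2})$. So the conditional $L^2$ norm of $t_j^\pm$ is $O(N^{-1/3})$, uniformly in the counts. Also $\E_0(\mathcal L_0-1)^2=(1+\|\bar f\|_2^2)^M-1=O(N^{-1/2})$. The cross terms in $\mathcal L$ therefore have $L^2$ norm $O(N^{-7/12})$. Each cell receives a tent of a given sign with probability $1/J$. Thus
\begin{equation}\label{split}
\mathcal L-1=(\E_{\rm prior}\mathcal L_0-1)+\frac1J\sum_j(t_j^++t_j^-)+o_{L^2}(N^{-1/2}).
\end{equation}

In the second term of (\ref{split}), the contributions with $k\le2$ cancel. Let $W^{(j)}$ be the sum of $\phi_i$ over the triples inside cell $j$. It has conditional mean zero. By (\ref{bk}), the contribution of $k=3$ is
\[\frac1J\sum_j\frac{r_j(r_j-1)}6p^3(1-p)^{r_j-3}W^{(j)}=\frac{x_1}{\sigma\sqrt N}\sum_jW^{(j)}+o_{L^2}(N^{-1/2}).\]
Here we used that $r_j/M\to1/J$ in probability, that $W^{(j)}$ has conditional variance $O(M)$, and that $c_m\sim M^2\sigma/48$. The contributions with $k\ge4$ together have conditional mean zero, so they are $o_{L^2}(N^{-1/2})$ by (\ref{kth}). Note also that $\sum_jW^{(j)}=W+O(J)$.

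In the first term of (\ref{split}), expand the product into orthogonal terms. Odd degrees vanish because of $\chi$. Degrees four and higher have total squared norm $O\{(M\lambda^2)^4\}=O(N^{-2})$. The term of degree two is
\[Y_2=\frac12\E_{\rm prior}\Big[\Big\{\sum_i\iota_i\bar f(U_i)\Big\}^2-\sum_i\bar f(U_i)^2\Big],\]
and $\|Y_2\|_4=O(M\lambda^2)=O(N^{-1/2})$. We have $\E_{\rm prior}f(s)f(s')=2\lambda^2\Gamma\sum_{k\le K}w_k\cos2\pi k(s-s')$, and cellwise averaging does not increase the $L^2$ norm of this kernel. Hence $\E_0Y_2^2\le\binom M2\,2\lambda^4\Gamma^2\le y_1^2/N$.

Since $Y_2$ is a function of the counts, it is orthogonal to every $W^{(j)}$. So Lemma \ref{lower} applies with
\[Y=\sqrt NY_2+\frac{x_1}\sigma\sum_jW^{(j)},\qquad\theta'=(x_1^2+y_1^2)^{1/2}=(1+\epsilon)\theta.\]
Letting $\epsilon\to0$ gives $\limsup\beta_n(d)\le\Phi(\theta-q_\alpha)$.

When $m=o(\sqrt n)$, we have $y_0=0$ and $Y$ is asymptotically proportional to $W$. The null correlation of $\Lambda_1$ and $W$ tends to $1/\sqrt2$. By Le Cam's third lemma, the total number of runs therefore loses a factor $\sqrt2$ in the mean shift against this prior.

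\medskip\noindent\textbf{Step 4: impossibility when $m$ is fixed.}
Now $\kappa_m\sqrt Nd^3\to\theta$, and constants may depend on $m$. Write $\mathbf v_f$ for $\mathbf v_{P,Q}$. Expanding the density of the word,
\[\mathbf v_f(\eps)=\sum_{I\ne\emptyset,\ |I|\text{ even}}M!\prod_{i\in I}\eps_i\int_{0<s_1<\dots<s_M<1}\prod_{i\in I}f(s_i)\,ds.\]
Integrate first over the variables in $I$. A maximal run of $j$ such variables, between neighbours $s<s'$ that may be $0$ or $1$, gives $\{g(s')-g(s)\}^j/j!$. So the terms with $|I|\ge4$ are $O(V^2\|g\|_2^2)$. Multiplying out the two increments when $|I|=2$ gives
\begin{equation}\label{exp}
\mathbf v_f=\int\mathbf A(s)g(s)^2ds+\iint\mathbf B(s,s')g(s)g(s')\,ds\,ds'+O(V^2\|g\|_2^2),
\end{equation}
where $\mathbf A$ is polynomial, $\mathbf B$ is bounded, and neither depends on $f$. For the tent in (\ref{tentLR}), formula (\ref{exp}) equals $p^3\mathbf A(s)/12+O(p^4)$. By (\ref{tentLR}) and (\ref{bk}), it also equals $4p^3\mathbf a(s)+O(p^4)$. Hence $\mathbf A=48\mathbf a$.

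Choose $\mathbf s=\sum_i\pi_i\mathbf a(s_i)+\sum_j\rho_j\mathbf v_{f_j}\in\mathcal K_m$ with $\|\mathbf s\|\le\kappa_m+\epsilon$, and let $\delta=(1+\epsilon)d$. With probability $\rho_j\delta^3$, take $f=f_j$. Otherwise, draw $i$ with probability $\pi_i$. Then let $g$ be a tent followed by a negative tent, each of base $\delta/2$, within distance $\delta$ of $s_i$. In either case multiply by a uniform sign.

The double tent has Kuiper distance $\delta$ and $\|g\|_2^2=\delta^3/48$. Thus $\PP(\dist>d)\to1$. By (\ref{exp}), the word has likelihood ratio $1+\delta^3(\mathbf s+o(1))$. Lemma \ref{lower} and $\epsilon\to0$ give $\limsup\beta_n(d)\le\Phi(\theta-q_\alpha)$.

\medskip\noindent\textbf{Step 5: an optimal test when $m$ is fixed.}
Let $\kappa_mS^*$ be the point of the closure of $\mathcal K_m$ nearest to the origin. Then $S^*$ is even, with null mean zero and variance one, and $\E_0[S^*\mathbf s]\ge\kappa_m$ for all $\mathbf s\in\mathcal K_m$. Consequently
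\[\E_0[S^*\mathbf a(s)]\ge\kappa_m,\qquad\E_fS^*=\E_0[S^*\mathbf v_f]\ge0.\]
By (\ref{exp}), $\E_fS^*=\mathcal Q(g)+O(V^2\|g\|_2^2)$ for a continuous quadratic form $\mathcal Q$ on $L^2[0,1]$. Scaling $g$ towards zero shows that $\mathcal Q\ge0$ on smooth functions vanishing at the endpoints, and hence on all of $L^2$.

Let $g_1$ be the restriction of $g$ to the points within $V/2$ of a chosen maximizer or a chosen minimizer, and let $g_2=g-g_1$. As in (\ref{tent}), $\|g_1\|_2^2\ge V^3/48$. Also $\|g_1\|_1\le\sqrt{2V}\|g\|_2$. Since $g_1g_2=0$ and $\mathcal Q(g_2)\ge0$,
\[\E_fS^*\ge\kappa_mV^3-C\sqrt V\|g\|_2^2.\]
Let $\bar x_*$ and $\bar z_*$ be the averages of $\sqrt N\E_fS^*$ and $\sqrt N\|g\|_2^2$ over the edges. The inequalities of Minkowski and H\"older give
\begin{equation}\label{last}
\bar d\le(\kappa_m\sqrt N)^{-1/3}\big(\bar x_*^{1/3}+C\bar d^{\,1/6}\bar z_*^{1/3}\big).
\end{equation}

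The statistic $R$ controls $\|g\|_2^2-(\int g)^2$, so it remains to control $\int g$. Let $X_1,X_2$ and $X_1',X_2'$ be the first two points of the two samples, and put
\[S^\circ=\E\big[\sgn(X_1'-X_1)\sgn(X_2'-X_2)\mid\eps\big].\]
By exchangeability within samples, $S^\circ$ is a fixed function of the word, bounded by one. Its mean is $\E_fS^\circ=16(\int g)^2$.

Apply Lemma \ref{power} with $S'=(S^*+\gamma S^\circ)/\|S^*+\gamma S^\circ\|$ and $S''=R$. These statistics are bounded, and the coupled words agree with probability $1-O(V)$. So (i)--(iii) hold. By Lemma \ref{Rlem}, $\E T\ge\bar x_*/(1+\gamma)+c\gamma\bar z_*$. If $\E T$ is bounded, (\ref{last}) gives first $\bar d=O(d)$ and then $\liminf\bar x_*\ge\theta$. Thus (iv) holds with $\theta'=\theta/(1+\gamma)$. Letting $\gamma\to0$ completes the proof.\qed

\end{document}
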